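# An Exact Criterion and a Smoothed Iteration Bound for Generic Convergence of the Proximal Gradient Method to Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal gradient method for the sum of a function with $L_f$-Lipschitz gradient and a proper, lower semicontinuous, lower bounded penalty on $\mathbb R^n$, using a fixed step $1/L$ with $L>L_f$. We determine the penalties for which all bounded runs converge to local minimizers, for every convex smooth term, every such step and almost every linear perturbation. They are exactly those whose proximal operators have Jacobians of norm at most one almost everywhere. The largest-$k$ penalty for cardinality constraints passes this test. Its analogue for rank constraints fails it, as does every weakly convex penalty that is not convex. We also show, without convexity or the test, that after a uniformly random perturbation of size $\sigma$, with probability at least $1-\delta$, every run confined to a ball of radius $R$ makes at most $K\lceil\log_2(2R/\varepsilon)\rceil$ steps longer than $\varepsilon$. The constant $K$ is exponential in $n$ but independent of the penalty. Its order of growth in $LR/\sigma$ and $1/\delta$ is optimal in every dimension $n\ge2$.

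## I. INTRODUCTION

Our subject is the family of problems

$$\text{minimize}\quad h_v(x):=f(x)+g(x)-\langle v,x\rangle, \tag{$\mathcal P_v$}$$

where $f$ has an $L_f$-Lipschitz gradient, $g$ is a possibly non-convex and extended-valued penalty, and $v\in\mathbb R^n$ is a perturbation. For a fixed $L>L_f$, the proximal gradient method (PGM) is

$$x_{t}\in \operatorname{prox}_{g/L}\big(x_{t-1}-\tfrac1L(\nabla f(x_{t-1})-v)\big). \tag{1}$$

Banjac and Goulart [1] apply (1) to convex problems with a cardinality constraint. Their penalty is

$$g=\mathcal I_{\mathcal B}+\gamma\varphi_{[k]}, \tag{2}$$

where $\mathcal I_{\mathcal B}$ is the indicator function of a box and $\varphi_{[k]}(x)$ is the sum of the $n-k$ smallest magnitudes in $x$. They state that, for convex $f$ and an *arbitrary* $g$, fixed points of (1) are local minimizers and the objective values converge to a local minimum [1, Lemma 2, Theorem 2].

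The claim about fixed points is correct for (2), but not in general, because a point with nonnegative directional derivatives need not be a local minimizer. For $f=0$, $g=\cos$ and $L=2$, the maximizer $x=0$ is a fixed point, and this failure survives small linear perturbations. We therefore ask for which penalties the statement is true for almost every $v$, and how many iterations the method then needs.

Sufficient conditions for stationary points to be local minimizers are known for minima of finitely many convex functions [2] and for convex functions composed with piecewise affine maps [3]. Convergence of the iterates is usually derived from the Kurdyka–Łojasiewicz inequality [4], and descent methods can fail to converge without it [5]. The authors in [6] prove generic strict complementarity for lower-$C^2$ functions, and the authors in [7] prove generic second-order properties for semialgebraic ones. Relaxed or noisy proximal methods avoid saddle points of generic semialgebraic problems under further regularity assumptions [8], [9]. We know of no earlier necessary and sufficient condition on the penalty.

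As for complexity, every deterministic method needs $\Omega(\varepsilon^{-1/2})$ evaluations in the worst case to find an $\varepsilon$-stationary point of a smooth function on a square [10]. In the framework of smoothed analysis [11], the authors in [12] obtain bounds logarithmic in $1/\varepsilon$ for gradient descent under Wishart perturbations, on structured classes such as radially monotone functions.

In this paper we show that the statement of [1] holds generically if and only if the proximal operators of $g$ have Jacobians of norm at most one almost everywhere. Thus a proximal operator may jump, but it may not stretch. We then prove a smoothed bound, logarithmic in $1/\varepsilon$, for runs confined to a ball. It is uniform over all penalties and does not need $f$ to be convex. Its constant is exponential in $n$, and we show that this is unavoidable even for a starting point fixed in advance. We assume no semialgebraicity, prox-regularity or Łojasiewicz inequality.

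Our tools are classical. We use the proximal hull [13] and Minty's parametrization of a subdifferential, as in [14]. The use of Sard's theorem for Lipschitz maps to obtain nondegenerate critical points goes back at least to [15], and counting near-critical points by volume is in the spirit of [16].

Section II rewrites the fixed-point condition as a Lipschitz equation and proves the criterion. Section III bounds the number of iterations from above and below. Section IV applies the criterion to specific penalties, and Section V concludes.

*Notation*

We write $B(c,r)$ for the open Euclidean ball, $\operatorname{vol}$ for Lebesgue measure, $e_i$ for the coordinate vectors and $a_+:=\max(a,0)$. The norm of a Jacobian is its operator norm. We set

$$P_L(y):=\operatorname{prox}_{g/L}(y)=\operatorname*{argmin}_z\{g(z)+\tfrac L2\|z-y\|^2\}.$$

A *run* is any sequence satisfying (1), with any $x_0\in\mathbb R^n$ and any choices among minimizers. Its step lengths are $\Delta_t:=\|x_t-x_{t-1}\|$, and $T(\varepsilon)$ is the number of indices $t\ge1$ with $\Delta_t>\varepsilon$. A point is a *fixed point* if the constant sequence at that point is a run. A point $x^*$ is a *strong local minimizer* if $h_v(x)\ge h_v(x^*)+c\|x-x^*\|^2$ near $x^*$ for some $c>0$.

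## II. PROBLEM REFORMULATION

The following conditions are in force throughout.

**Assumption 1.**

a) The function $f:\mathbb R^n\to\mathbb R$ has an $L_f$-Lipschitz gradient, and $L>L_f\ge0$.

b) The function $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and bounded below.

The function

$$\psi_L(y):=\sup_z\{\langle y,z\rangle-\tfrac12\|z\|^2-g(z)/L\}$$

is finite and convex, and $\emptyset\ne P_L(y)\subseteq\partial\psi_L(y)$. By the theorems of Mignot and Alexandrov [13, Theorems 12.65 and 13.51], for almost every $y$ the set $\partial\psi_L(y)$ is a singleton $\{x\}$ and there is a symmetric matrix $J_L(y)\succeq0$ such that

$$x'=x+J_L(y)(y'-y)+o(\|y'-y\|)\quad\text{uniformly over }x'\in\partial\psi_L(y'). \tag{3}$$

We call $J_L(y)$ the Jacobian of $P_L$ at $y$. Our criterion is

$$\|J_L(y)\|\le1\quad\text{for every }L>0\text{ and almost every }y. \tag{N}$$

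We first parametrize the points that the PGM can produce. Let $\phi$ be the closed convex hull of $g+\frac L2\|\cdot\|^2$, and put

$$\bar g:=\phi-\tfrac L2\|\cdot\|^2\le g,\qquad \bar h_v:=f+\bar g-\langle v,\cdot\rangle\le h_v.$$

For $w\in\mathbb R^n$, let $X(w)$ be the unique minimizer of $\phi+\frac L2\|\cdot\|^2-\langle w,\cdot\rangle$. Equivalently, $X(w)$ is the unique $x$ with $w-Lx\in\partial\phi(x)$. Define

$$
\begin{aligned}
V(w)&:=\nabla f(X(w))+w-2LX(w),\\
E(w)&:=\bar h_v(X(w)),\\
W&:=\{w\mid g(X(w))=\bar g(X(w))\}.
\end{aligned}
$$

Note that $V$ does not depend on $v$, and that $X$ and $W$ depend on neither $v$ nor $f$.

**Lemma 1.**

*a) The map $X$ is $(1/L)$-Lipschitz, $V$ is $2$-Lipschitz, and for all $w,w',z$,*

$$\bar h_v(z)\ge E(w)+\langle V(w)-v,z-X(w)\rangle-L\|z-X(w)\|^2, \tag{4}$$

$$\big|E(w')-E(w)-\langle V(w)-v,X(w')-X(w)\rangle\big|\le\tfrac3L\|w'-w\|^2. \tag{5}$$

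*b) The function $E$ is continuous and the set $W$ is closed.*

*c) We have $x\in P_L(y)$ if and only if $w=L(x+y)$ lies in $W$ and $X(w)=x$. The fixed points of (1) are exactly the points $X(w)$ with $w\in W$ and $V(w)=v$.*

*d) We have $X(w)\in\partial\psi_L(w/L-X(w))$ for all $w$, and $X(w)\in P_{2L}(w/(2L))$ for all $w\in W$.*

*Proof:* a) Let $a=w'-w$ and $b=X(w')-X(w)$. Monotonicity of $\partial\phi$ gives $\langle a-Lb,b\rangle\ge0$. Hence $L\|b\|\le\|a\|$ and $\|a-2Lb\|\le\|a\|$, which gives both Lipschitz constants. With $x=X(w)$, the subgradient inequality for $\phi$ reads

$$\bar g(z)\ge\bar g(x)+\langle w-2Lx,z-x\rangle-\tfrac L2\|z-x\|^2.$$

Adding $f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle-\frac L2\|z-x\|^2$ yields (4). Applying (4) at $w$ with $z=X(w')$, and at $w'$ with $z=X(w)$, yields (5).

b) Continuity follows from (5). The set $W$ is the zero set of the nonnegative lower semicontinuous function $h_v\circ X-E$.

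c) A point $x$ minimizes $g+\frac L2\|\cdot\|^2-\langle Ly,\cdot\rangle$ if and only if $g(x)=\bar g(x)$ and $Ly\in\partial\phi(x)$. This is the first claim. For $x=X(w)$, the equation $V(w)=v$ says that $w=L(x+y)$ with $y=x-(\nabla f(x)-v)/L$. This gives the second claim.

d) Since $\psi_L(y)=\phi^*(Ly)/L$, the first inclusion restates $w-LX(w)\in\partial\phi(X(w))$. The point $X(w)$ minimizes $\bar g+L\|\cdot-w/(2L)\|^2$. If $w\in W$, it also minimizes the larger function obtained by replacing $\bar g$ with $g$. ■

Call $w$ *regular* if the derivatives $S:=DX(w)$ and $M:=DV(w)$ exist and $M$ is invertible.

**Lemma 2.** *Let $Z\subset\mathbb R^n$ be a null set. For almost every $v$, every solution of $V(w)=v$ is regular and lies outside $Z$.*

*Proof:* By Rademacher's theorem, $X$ and $V$ are differentiable outside a null set. The Lipschitz map $V$ sends this set and $Z$ to null sets. The area formula [17] states that

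$$\int_A|\det DV(w)|\,dw=\int\#\big(A\cap V^{-1}(v)\big)\,dv \tag{6}$$

for measurable $A$. Hence $V$ also sends $\{\det DV=0\}$ to a null set. ■

Regular points admit a second-order test. Recall that almost every point of $W$ is a density point of $W$. Every nonempty open cone with vertex at a density point meets $W$ arbitrarily close to that vertex.

**Lemma 3.** *Let $w^*\in W$ be regular with $V(w^*)=v$. Put $x^*=X(w^*)$ and $Q(u):=\langle Mu,Su\rangle$.*

*a) If $Q(u)\ge0$ for all $u$, then $x^*$ is a strong local minimizer of $h_v$.*

*b) If $Q(u)<0$ for some $u$ and $w^*$ is a density point of $W$, then $x^*$ is not a local minimizer of $h_v$.*

*Proof:* Divide the segment from $w^*$ to $w^*+u$ into $j$ equal parts and sum (5) over them. For fixed $j$, the inner products add up to $\frac{j-1}{2j}Q(u)+o(\|u\|^2)$, and the errors add up to at most $3\|u\|^2/(Lj)$. Since $j$ is arbitrary,

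$$E(w^*+u)=h_v(x^*)+\tfrac12Q(u)+o(\|u\|^2). \tag{7}$$

a) Given $x$, let $z$ minimize the closed, strongly convex function $\bar h_v+\frac{3L}2\|\cdot-x\|^2$. Its optimality condition shows that

$$w:=2Lz-\nabla f(z)+v+3L(x-z)$$

satisfies $X(w)=z$ and $V(w)-v=3L(x-z)$. Comparing $z$ with $x^*$ and using (4) at $w^*$ gives

$$-\|z-x^*\|^2+\tfrac32\|z-x\|^2\le\tfrac32\|x^*-x\|^2,$$

so $\|z-x^*\|\le6\|x-x^*\|$. Thus $u:=w-w^*\to0$ as $x\to x^*$. Comparing $z$ with $x$ and using (7), we obtain

$$
\begin{aligned}
h_v(x)\ge\bar h_v(x)&\ge E(w)+\tfrac1{6L}\|V(w)-v\|^2\\
&=h_v(x^*)+\tfrac12Q(u)+\tfrac1{6L}\|Mu\|^2+o(\|u\|^2).
\end{aligned}
$$

The claim follows because $M$ is invertible and $\|x-x^*\|\le\|x-z\|+\|z-x^*\|\le2\|u\|/L$.

b) For small $c>0$ the open cone $\{u\mid Q(u)<-c\|u\|^2\}$ is nonempty. It therefore contains points $u_i\to0$ with $w^*+u_i\in W$. By (7), $h_v(X(w^*+u_i))=E(w^*+u_i)<h_v(x^*)$ for large $i$, while $X(w^*+u_i)\to x^*$. ■

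**Theorem 1.** *For a penalty $g$ satisfying Assumption 1b), the following are equivalent.*

*(i) Condition (N) holds.*

*(ii) For every convex $f$ and every $L$ satisfying Assumption 1a), and for almost every $v$, all fixed points of (1) are strong local minimizers of $h_v$.*

*(iii) For $f=\frac\alpha2\|\cdot\|^2$ with any $0<\alpha<L$, and for almost every $v$, all fixed points of (1) are local minimizers of $h_v$.*

*Proof:* 1) Assume (i). Let $Z$ consist of those $w\in W$ that are not density points of $W$, or for which $J_{2L}(w/(2L))$ does not exist or has norm above one. This is a null set. Take $v$ as in Lemma 2 and write a given fixed point as $X(w^*)$, with $w^*\in W$ and $V(w^*)=v$.

Let $J=J_{2L}(w^*/(2L))$. By Lemma 1d) and (3),

$$\big(S-J/(2L)\big)(w-w^*)=o(\|w-w^*\|)\quad\text{for }w\in W.$$

Since $w^*$ is a density point, $S=J/(2L)$. Hence $S$ is symmetric and $0\preceq2LS\preceq I$.

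The map $w\mapsto\nabla f(X(w))=V(w)-w+2LX(w)$ has a derivative $H$ at $w^*$, and monotonicity of $\nabla f$ gives $\langle Hu,Su\rangle\ge0$. Therefore

$$Q(u)=\langle Hu,Su\rangle+\langle(I-2LS)u,Su\rangle\ge0.$$

Lemma 3a) proves (ii), and (ii) contains (iii).

2) Suppose that (N) fails for some $L$. By Lemma 1c), every $y$ equals $w/L-X(w)$ for some $w\in W$. This map of $w$ is Lipschitz, so the points $w\in W$ with $\|J_L(w/L-X(w))\|>1$ do not form a null set. If $X$ is differentiable at such a point, then Lemma 1d) and (3) give $S=J_L(I/L-S)$, that is,

$$S=\tfrac1L(I+J_L)^{-1}J_L.$$

This matrix is symmetric and has an eigenvalue above $1/(2L)$.

Consequently there are $\alpha_0\in(0,L)$ and a set $A\subseteq W$ of positive measure, consisting of density points of $W$, on which $S$ exists and has an eigenvalue $s>1/(2L-\alpha_0)$. For $f=\frac\alpha2\|\cdot\|^2$ we have $M=I-(2L-\alpha)S$. At each point of $A$, at most $n$ values of $\alpha$ make $M$ singular. By Fubini's theorem we can choose $\alpha\in(0,\alpha_0)$ and remove a null set from $A$ so that all remaining points are regular.

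At each of them, a unit eigenvector $u$ for $s$ satisfies

$$Q(u)=\big(1-(2L-\alpha)s\big)s<0.$$

By Lemma 3b), every $v\in V(A)$ admits a fixed point that is not a local minimizer. By (6), $V(A)$ has positive measure, so (iii) fails. ■

## III. SOLUTION METHOD

We now turn from fixed points to runs. Comparing $x_t$ with $x_{t-1}$ in the minimization that defines (1), and using the quadratic upper bound on $f$, gives the standard inequality [1, (9)]

$$h_v(x_{t-1})-h_v(x_t)\ge\tfrac{L-L_f}2\Delta_t^2. \tag{8}$$

It does not require convexity. For $t\ge1$ define

$$w_t:=Lx_t+Lx_{t-1}-\nabla f(x_{t-1})+v. \tag{9}$$

By Lemma 1c), $w_t\in W$ and $X(w_t)=x_t$. Hence $E(w_t)=h_v(x_t)$ and

$$\|V(w_t)-v\|=\|\nabla f(x_t)-\nabla f(x_{t-1})-L(x_t-x_{t-1})\|\le2L\Delta_t. \tag{10}$$

### A. Counting the iterations

A step of length about $r$ marks a ball of radius $Lr$ on which $V$ is close to $v$. By (8), the same place cannot be marked often. For most $v$ there is room for only boundedly many such balls, whatever $r$ is.

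**Theorem 2.** *Suppose that Assumption 1 holds. Let $R,\sigma>0$ and $\delta\in(0,1)$, let $v$ be uniformly distributed on $B(0,\sigma)$, and put*

$$K:=\frac{25L}{L-L_f}\cdot\frac1\delta\Big(18+\frac{90LR}\sigma\Big)^n.$$

*With probability at least $1-\delta$, every run with $\sup_t\|x_t\|\le R$ has the following properties.*

*a) For every $\varepsilon\in(0,2R)$, we have $T(\varepsilon)\le K\lceil\log_2(2R/\varepsilon)\rceil$.*

*b) The run has length at most $4RK$ and converges to a fixed point $x^*$, with $\|x_t-x^*\|=O(2^{-t/K})$.*

The starting point may depend on $v$. The constant implicit in b) may depend on the problem and the run.

*Proof:* 1) Put $\kappa=L/(L-L_f)$ and $D=B(-\nabla f(0),5LR+\sigma)$. Consider the finite Borel measure $\nu(A):=\operatorname{vol}(D\cap V^{-1}(A))$, which does not depend on $v$, and its maximal function

$$\nu^*(v):=\sup_{r>0}\frac{\nu(B(v,r))}{\operatorname{vol}B(v,r)}.$$

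The Hardy–Littlewood inequality [18, Theorem 7.4] states that $\operatorname{vol}\{\nu^*>\lambda\}\le3^n\nu(\mathbb R^n)/\lambda$. Hence, with probability at least $1-\delta$,

$$\nu^*(v)\le3^n(1+5LR/\sigma)^n/\delta. \tag{11}$$

Fix such a $v$. By Lemma 2 we may also assume that all solutions of $V(w)=v$ are regular.

2) Fix a run and $r\in(0,2R)$, and let $\mathcal T_r=\{t\ge1\mid r<\Delta_t\le2r\}$. For $t\in\mathcal T_r$ put $B_t=B(w_t,Lr)$. By (9), $\|w_t+\nabla f(0)\|\le3LR+\sigma$, so $B_t\subseteq D$. By (10) and Lemma 1a), $V(B_t)\subseteq B(v,6Lr)$.

Suppose that $B_{t_1},\dots,B_{t_j}$ share a point, where $t_1<\dots<t_j$. Then $\|w_{t_1}-w_{t_j}\|\le2Lr$, so $\|x_{t_1}-x_{t_j}\|\le2r$. Using (8) on the left, and (4) at $w_{t_1}$ on the right, we obtain

$$(j-1)\tfrac{L-L_f}2r^2\le h_v(x_{t_1})-h_v(x_{t_j})\le4Lr\cdot2r+L(2r)^2=12Lr^2.$$

Thus no point lies in more than $1+24\kappa\le25\kappa$ of the balls. Comparing volumes gives

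$$\#\mathcal T_r\cdot\operatorname{vol}B(0,Lr)\le25\kappa\,\nu(B(v,6Lr)).$$

By (11),

$$\#\mathcal T_r\le25\kappa\,6^n\nu^*(v)\le K. \tag{12}$$

Every step has length at most $2R$. Summing (12) over $r=R,R/2,R/4,\dots$ proves a) and gives $\sum_t\Delta_t\le4RK$.

3) The run therefore has a limit $x^*$, and by (9) the points $w_t$ have a limit $w^*$. By Lemma 1 and (10), $w^*\in W$, $X(w^*)=x^*$ and $V(w^*)=v$. Hence $x^*$ is a fixed point, and $h_v(x_t)=E(w_t)$ decreases to $h_v(x^*)$.

Since $w^*$ is regular, $\|w_t-w^*\|=O(\|V(w_t)-v\|)$, and so $\|x_t-x^*\|=O(\Delta_t)$. Inequality (4) at $w_t$ then gives $h_v(x_t)-h_v(x^*)=O(\Delta_t^2)$. By (8), there are $C\ge1$ and $t_0$ such that $\Delta_s\le C\Delta_t$ whenever $s\ge t\ge t_0$.

If $\Delta_s>0$, all steps with indices in $[t_0,s]$ are thus longer than $\Delta_s/(2C)$. Part a) gives

$$s-t_0\le K\big(1+\log_2(4RC/\Delta_s)\big).$$

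Hence $\Delta_s=O(2^{-s/K})$, and the same bound holds for $\|x_s-x^*\|$. ■

By (4) and (10), $h_v$ has a proximal subgradient of norm at most $2L\Delta_t$ at $x_t$. So, on the event of Theorem 2, the test $\Delta_t\le\varepsilon$ stops any such run at a $2L\varepsilon$-stationary point within $K\lceil\log_2(2R/\varepsilon)\rceil+1$ iterations. Taking $g=0$ gives the same bound for gradient descent.

### B. Convergence to a local minimizer

**Corollary 1.** *A penalty satisfying Assumption 1b) has property (N) if and only if the following holds: for every convex $f$ and every $L$ satisfying Assumption 1a), and for almost every $v$, every bounded run converges to a local minimizer of $h_v$. In that case, for almost every $v$, the convergence is linear and the minimizer is strong.*

*Proof:* Let $\delta\to0$ in Theorem 2, and let $R$ and $\sigma$ range over the positive integers. For almost every $v$, every bounded run then converges linearly to a fixed point. Conversely, every fixed point is the limit of a constant run. Theorem 1 completes the proof. ■

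### C. A matching lower bound

The next penalty makes the PGM read the digits of $v_n$. The method then enters a segment on which the slope of $g$ almost cancels $v_n$.

**Theorem 3.** *Let $n,m\ge2$ be integers and $\delta\in(0,1)$. Put $f=0$, $L=1$, $\sigma=1/(600n)$ and $R=4nm$. There are a penalty $g$, equal to a minimum of finitely many closed convex functions with $\operatorname{dom}g\subseteq B(0,R)$, and a point $x_0\in\operatorname{dom}g$ with the following property. If $v$ is uniform on $B(0,\sigma)$, then with probability at least $\delta/2$ every run from $x_0$ satisfies*

$$\lim_{\varepsilon\to0}\frac{T(\varepsilon)}{\log_2(1/\varepsilon)}\ge\frac{m^n}\delta=\frac1\delta\Big(\frac{LR}{2400n^2\sigma}\Big)^n.$$

*Proof:* 1) *The penalty.* Let $d=n-1$, and write $x=(z,s)\in\mathbb R^d\times\mathbb R$ and $v=(v',v_n)$.

A *node of level* $j\in\{1,\dots,d\}$ is a vector $\omega\in\mathbb Z^d$ with $\omega_1,\dots,\omega_j\in\{1,\dots,m\}$ and all other entries zero. It has the right child $\omega+e_j$ if $\omega_j<m$, and the left child $\omega+e_{j+1}$ if $j<d$. The nodes form a tree with root $e_1$. Define

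$$\theta_\omega:=\sigma\Big(-1+\sum_{i\le j}(\omega_i-1)m^{-i}+m^{-j}\Big).$$

This is the right endpoint of the $m$-adic subinterval of $[-\sigma,0]$ with digits $\omega_1-1,\dots,\omega_j-1$.

Put $s_{e_1}=0$, and let $s_\omega$ increase by $2$ on passing to a right child and decrease by $2$ on passing to a left child. Then $-2d+2\le s_\omega\le2dm-2$. A node of level $j$ has a *gate*, the point $(2\omega-e_j,s_\omega)$, and a *track*, the segment $\{2\omega\}\times[-2d-m,2dm]$. On both we set

$$g(z,s):=-\tfrac34\sum_iz_i+\theta_\omega s+\rho(s),$$

where

$$\rho(s):=\tfrac\mu2(-2d-s)_+^2,\qquad\mu:=\delta\sigma m^{-n}.$$

Elsewhere $g=\infty$. Let $x_0$ be the gate of the root.

On $\operatorname{dom}g$ we have $\|z\|\le2m\sqrt d$, $|s|\le3dm$ and $0\le\rho\le\sigma/2$. In particular $\operatorname{dom}g\subseteq B(0,R)$. The vector $z$ has no odd entry on a track and exactly one at a gate. It determines the node, so we may write $\theta(z)$ for $\theta_\omega$. For a node $\omega$, any gate with $z=2\omega+e_i$ belongs to a child of $\omega$.

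2) *The cost of a move.* Assume $-\sigma<v_n<0$. From $(z,s)$, the PGM moves to a point $(z+u,s')\in\operatorname{dom}g$ that minimizes

$$\sum_i\big(\tfrac12u_i^2-\tfrac34u_i\big)+\eta+\tfrac12(s'-\hat s)^2+\rho(s'), \tag{13}$$

where

$$\hat s:=s+v_n-\theta(z),\qquad\eta:=\big(\theta(z+u)-\theta(z)\big)s'-\langle v',u\rangle.$$

Note that $|\hat s-s|\le\sigma$. Since $\omega_1=\lceil z_1/2\rceil$, we have $|\theta(z+u)-\theta(z)|\le\sigma(|u_1|+1)/m$. As $u$ is an integer vector and $\eta=0$ when $u=0$,

$$|\eta|\le(6d+1)\sigma\|u\|_1\le\|u\|_1/100.$$

Distribute this error among the terms of the sum in (13). An entry $u_i=0$ then contributes zero, an entry $u_i=1$ contributes between $-0.26$ and $-0.24$, and any other entry contributes at least $0.48$.

3) *Leaving a gate.* Suppose the run is at the gate of a node $\omega$ of level $j$. For $u=e_j$, the term $\eta$ does not depend on $s'$, so the best choice is $s'=\hat s$. Its cost is at most $-0.24$.

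Every feasible $u$ has at most two odd entries. If some entry lies outside $\{0,1\}$, the cost is at least $0.48-0.52=-0.04$. If $u=0$, the cost is nonnegative. The only remaining moves are $u=e_j+e_i$ with $i\neq j$, which lead to the gate of a child and cost at least $-0.52+\frac12(2-\sigma)^2>0$. The run therefore enters the track of $\omega$ at $s_\omega+v_n-\theta_\omega$.

4) *Moving along a track.* Staying on the track of $\omega$ has optimal cost in $[0,0.01]$. Every feasible $u$ has at most one odd entry, so any other move costs at least $0.22$ unless it leads to the gate of a child. Such a gate has $s'=s_\omega\pm2$. Moving there costs at least $0.24$ if $|s'-\hat s|\ge1$, and has negative cost if $|s'-\hat s|\le\frac12$.

The run thus drifts along the track by $v_n-\theta_\omega$ per step as long as $\hat s\ge-2d$. If $v_n>\theta_\omega$ and the right child exists, it reaches the gate of that child in finitely many steps. If $v_n<\theta_\omega$ and the left child exists, it reaches the gate of the left child.

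5) *The last track.* Consider the event that $v_n=\theta_{\omega^*}-r$ for some node $\omega^*$ of level $d$ and some $0<r<\delta\sigma m^{-d}$. It consists of the rightmost fraction $\delta$ of each of $m^d$ equal subintervals of $[-\sigma,0]$. The density of $v_n$ is nondecreasing there, so the event has probability at least $\delta/2$.

On this event, at each level $j$ the run passes to right children until $\omega_j=\omega_j^*$, and then to the left child if $j<d$. It arrives on the track of $\omega^*$, which has no left child. There it drifts to the left and, by the costs in step 4, never leaves.

Put $a_t=-2d-s_t$, where $s_t$ is the last coordinate of $x_t$. On the last track $a_t$ starts negative and increases by $r$ per step until $a_t+r>0$. From then on

$$a_{t+1}=\frac{a_t+r}{1+\mu}.$$

Hence $a_t$ increases strictly to $r/\mu<m$, and the end of the track is never reached. Eventually the steps shrink by exactly the factor $1/(1+\mu)$. The limit in the theorem therefore equals

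$$\frac1{\log_2(1+\mu)}\ge\frac{\ln2}\mu\ge\frac{m^n}\delta.\qquad■$$

For fixed $n\ge2$, neither the exponent $n$ nor the factor $1/\delta$ in Theorem 2 can be improved. Taking $m=2$ gives $LR/\sigma=4800n^2$, so no constant polynomial in $n$, $LR/\sigma$ and $1/\delta$ can replace $K$.

## IV. EXAMPLES

We now test (N) on several families of penalties satisfying Assumption 1b).

- **Cardinality penalties satisfy (N).** Let $g$ be the minimum of finitely many proper closed convex functions $g_i$, and suppose that $J_L(y)$ exists. Every element of $P_L(y+\tau u)$ equals $\operatorname{prox}_{g_i/L}(y+\tau u)$ for some $i$, and one index occurs along a sequence $\tau\downarrow0$. The corresponding map is nonexpansive, so (3) gives $\|J_L(y)u\|\le\|u\|$. This covers (2), because $\varphi_{[k]}(x)=\min_{|\mathcal G|=k}\sum_{i\notin\mathcal G}|x_i|$. It also covers the cardinality constraint itself, the $\ell_0$ and capped-$\ell_1$ penalties, and the penalty of Theorem 3.

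- **Their analogues for rank do not.** On $d\times d$ matrices, let $g$ be $\gamma\varphi_{[k]}$ applied to the singular values, where $1\le k<d$ and $0<\gamma\le\infty$. The case $\gamma=\infty$ is the rank constraint. By orthogonal invariance it suffices to consider $Y=\operatorname{diag}(y)$ with $y_1>\dots>y_d>0$. By von Neumann's trace inequality, $P_L(Y)=\operatorname{diag}(p)$ with $p_k=y_k$ and $p_{k+1}=(y_{k+1}-\gamma/L)_+$. The operator $P_L$ commutes with conjugation by rotations. Differentiating this identity in the $(k,k+1)$-plane shows that, wherever the Jacobian exists,
$$\|J_L(Y)\|\ge\frac{p_k-p_{k+1}}{y_k-y_{k+1}}>1.$$
Thus the inequality in (N) fails at almost every matrix.

- **A weakly convex penalty satisfies (N) only if it is convex.** Let $g+\frac\beta2\|\cdot\|^2$ be convex. For $L>\beta$ the map $P_L=\nabla\psi_L$ is Lipschitz, so (N) makes it nonexpansive. The Moreau envelope $L(\frac12\|\cdot\|^2-\psi_L)$ then has the monotone gradient $L(I-P_L)$ and is convex. These envelopes increase to $g$ as $L\to\infty$, so $g$ is convex. In particular, the SCAD, minimax concave and logarithmic penalties fail (N).

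- **A strictly concave penalty can satisfy (N).** Let $c:[0,1]\to\mathbb R$ be continuous and strictly increasing, with $c'=0$ almost everywhere. Put $g(x)=-\int_0^xc$ on $[0,1]$ and $g=\infty$ elsewhere. If $J_L(y)$ exists and $x=P_L(y)$ is an interior point with $c'(x)=0$, the optimality condition $y=x-c(x)/L$ gives $J_L(y)=1$. The monotone map $P_L$ sends the other points where $J_L$ exists into a null set, so its derivative vanishes at almost all of them. A convex majorant of $g$ can touch it at only one point of $[0,1]$. Hence (N) is not limited to minima of finitely, or even countably, many convex functions.

## V. CONCLUSION

We have characterized the proper, lower semicontinuous, lower bounded penalties for which the claim of [1] holds for all bounded runs after almost every linear perturbation. Their proximal operators must have Jacobians of norm at most one almost everywhere. With or without this property, a random perturbation makes the number of steps longer than $\varepsilon$ logarithmic in $1/\varepsilon$ for runs confined to a ball. For fixed $n\ge2$ and fixed $L_f/L$, the worst-case constant has order $(LR/\sigma)^n/\delta$ when $LR/\sigma$ is large and $\delta$ is small.

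The necessity of (N) concerns all starting points, and does not say that a randomly initialized run is likely to reach a saddle point when (N) fails. Our results also keep the penalty fixed, so they do not cover the adaptive choice of $\gamma$ proposed in [1].
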